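\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{No Shortcut to the Best Per-Coordinate Learning Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive gradient methods choose per-coordinate learning rates that nearly
minimize a regret bound. We study the cost of competing with the rates that
minimize the loss itself. For online least squares with $n$ features and $T$
rounds, grid search comes within $O(n\log(nT))$ of this loss, in time
exponential in $n$. We show that, under standard cryptographic assumptions, no
polynomial-time learner of any kind improves by a power of $T$ on the guarantee
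of untuned gradient descent. Under an exponential version of the assumption, an
improvement by $T^{\eps}$ takes time $T^{\Theta(\eps n)}$ for large $n$, so grid
search is optimal up to the constant in the exponent. Even in hindsight, and
with noiseless labels, the least achievable regret is NP-hard to approximate
within $T^{1-\eps}$. The proofs show that gradient descent on a least squares
problem can be made to evaluate any Boolean formula on the digits of its own
learning rates, at almost no loss.
\end{abstract}

\section{Introduction}

Gradient descent with a separate learning rate for each coordinate is a standard
tool of large-scale learning. Its theory goes back to Streeter and
McMahan~\cite{sm10,ms10} and to Duchi et al.~\cite{dhs11}, who showed that the
rates can be set online so as to nearly minimize an upper bound on regret.
Streeter and McMahan proposed this as the online counterpart of diagonal
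preconditioning.

Minimizing a bound is different from minimizing the loss. In the experiments
of~\cite{sm10} the prescribed rates were too aggressive and had to be rescaled
by hand, and a long line of heuristics tries to steer the rates by the loss
directly~\cite{jacobs88,sutton92,baydin18}. What one would like is an efficient
learner that does about as well as gradient descent \emph{would actually have
done} with the best rates. For a single global rate this is easy: run one copy
for each value in a grid and aggregate the copies. For $n$ rates the grid is
exponentially large. There is reason to hope for something better, since in the
batch setting the diagonal preconditioner with the best condition number can be
found by semidefinite programming~\cite{qu22}.

We show that nothing substantially better exists, even for least squares with
three non-zero features per example, and even when each rate is known to within
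a factor of two. Let $L^*$ be the loss of the best rates over $T$ rounds. For
fixed $n$, untuned gradient descent has loss $O(\sqrt{TL^*})$, and a grid with
$K$ values per coordinate reduces this to $O(L^*+\sqrt{TL^*}/K+\log K)$
(Theorem~\ref{thm:grid}). Our main result (Theorem~\ref{thm:online}) is a
matching lower bound for \emph{all} learners, whether or not they resemble
gradient descent. Under a standard cryptographic assumption, no learner running
in time $\poly(n,T)$ beats $\sqrt{TL^*}$ by a power of $T$. For example, it can
be forced to lose $T^{0.49}$ on data where tuned gradient descent loses at
most $1$. Under an exponential version of the assumption, gaining a factor
$T^\eps$ requires time $T^{\Omega(\eps n)}$, which is what grid search spends.
We also prove tight bounds for choosing the rates in hindsight, using only
worst-case assumptions (Theorem~\ref{thm:offline}).

The hard data streams are carefully designed. Our results rule out worst-case
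guarantees of the kind sought in online learning, and make no claim about
independent and identically distributed examples.

\subsection{Background and notation}

A \emph{stream} is a sequence of $T$ examples $(\theta_t,y_t)$, with
$\theta_t\in\R^n$, $\norm{\theta_t}\le 1$ and $|y_t|\le 1$. Here $\norm{\cdot}$
is the Euclidean norm. On round $t$ a \emph{learner} sees $\theta_t$, predicts
$p_t\in\R$, sees $y_t$, and loses $(y_t-p_t)^2$. It may be randomized and may
know $T$. Streams are fixed in advance.

Gradient descent with rate vector $\eta$ starts at $x_1=0$, predicts
$\theta_t\cdot x_t$, and updates
\begin{equation}\label{eq:gd}
x_{t+1}=P(x_t+r_t\,\eta\circ\theta_t),\qquad r_t=y_t-\theta_t\cdot x_t .
\end{equation}
The product $\circ$, like all powers of vectors below, is taken coordinatewise.
The map $P$ is the projection onto the box $F=[-3,3]^n$, whose diameter is
$D=6\sqrt n$. The projection will never be active in our lower bounds. We write
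\[
L(\eta)=\sum_{t=1}^T r_t^2,\qquad H=[\tfrac12,1]^n,\qquad
L^*=\min_{\eta\in H}L(\eta).
\]
All rates in $H$ are stable: no step overshoots its label. Coordinates are
numbered $0,\dots,n-1$, with basis vectors $e_0,\dots,e_{n-1}$. A
\emph{formula} is a Boolean formula over binary AND and NOT.

\section{Motivations}

\subsection{Optimizing a bound versus optimizing the loss}

The analysis in~\cite{sm10} bounds regret by a sum of one-dimensional terms.
Once the gradients are regarded as given, the $i$th term depends only on the
$i$th rate, so the rates can be optimized one at a time.

The loss itself splits in this way when each example has a single non-zero
feature. In general it does not, because changing one rate changes the residuals
$r_t$, and with them the gradients seen by the other coordinates. The question
is how complicated this interaction can be. We first show that it is mild enough
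for exhaustive search to succeed.

\subsection{What grid search achieves}

Let $H_K=\{1-\frac{j}{2K}: j=0,\dots,K-1\}^n$ and
$L_K=\min_{\eta\in H_K}L(\eta)$.

\begin{algorithm}[ht]
\caption{Online grid search}\label{alg:grid}
\begin{algorithmic}
\STATE {\bfseries Input:} resolution $K\ge1$
\STATE For each $\eta\in H_K$, start a copy of \eqref{eq:gd} with weight $1$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE Clip each copy's prediction to $[-1,1]$ and predict the weighted average.
\STATE Multiply the weight of a copy with clipped prediction $p$ by
$\exp(-(y_t-p)^2/8)$.
\STATE Update every copy by \eqref{eq:gd}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:grid}
Algorithm~\ref{alg:grid} uses $O(nK^n)$ operations per round and has loss at
most $L_K+8n\ln K$. Moreover,
\begin{equation}\label{eq:grid}
L_K\le\Bigl(1+\frac{\sqrt T}{K}\Bigr)^2L^*
\qquad\text{and}\qquad
L_K\le 2L^*+\frac{4D}{K}\sqrt{TL^*}.
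\end{equation}
\end{theorem}

\begin{proof}
Clipping does not increase the loss, and the square loss is $\frac18$-exp-concave
on $[-1,1]$. Exponential weighting of $N$ experts therefore loses at most
$8\ln N$ more than the best one~\cite[\S3.3]{cbl06}. This gives the first claim.

Let $\eta$ attain $L^*$, and choose $\eta'\in H_K$ within $\frac1{2K}$ of it in
each coordinate. Let $x_t,r_t$ and $x'_t,r'_t$ describe the two runs. Put
$\xi_t=x'_t-x_t$, $\Delta_t=\theta_t\cdot\xi_t=r_t-r'_t$, and
$\norm{v}_*^2=\sum_i v_i^2/\eta'_i$. Before projection, the next iterates differ
by $v_t+w_t$, where
\[
v_t=\xi_t-\Delta_t\,\eta'\circ\theta_t,\qquad w_t=r_t(\eta'-\eta)\circ\theta_t .
\]
Expanding the square gives $\norm{v_t}_*^2\le\norm{\xi_t}_*^2-\Delta_t^2$.
Because $P$ clips each coordinate separately,
$\norm{\xi_{t+1}}_*\le\norm{v_t}_*+\norm{w_t}_*$. Set $W=\sum_t\norm{w_t}_*$ and
$R=\max_t\norm{\xi_t}_*$. Then
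\[
R\le\min\{W,\sqrt2D\},\qquad
W\le\frac{\sum_t|r_t|}{\sqrt2K}\le\frac{\sqrt{TL^*}}{\sqrt2K},
\]
and
$\Delta_t^2\le\norm{\xi_t}_*^2-\norm{\xi_{t+1}}_*^2+2R\norm{w_t}_*$.
Summing over $t$,
\[
\sum_t\Delta_t^2\le 2RW\le
\min\Bigl\{\frac{TL^*}{K^2},\ \frac{2D}{K}\sqrt{TL^*}\Bigr\}.
\]
Both parts of \eqref{eq:grid} now follow from
$\sqrt{L(\eta')}\le\sqrt{L^*}+(\sum_t\Delta_t^2)^{1/2}$.
\end{proof}

The case $K=1$ is gradient descent with no tuning. At the other extreme, since
$L^*\le T(1+D)^2$, the choice $K=\lceil T^{3/2}(1+D)^2\rceil$ gives loss
$L^*+O(n\log(nT))$. The only obstacle to competing with the best rates is
therefore computational.

\section{Computing with Learning Rates}\label{sec:compute}

Suppose that over some stretch of rounds the labels are $y_t=\theta_t\cdot u$
for a fixed $u$, and the projection is inactive. Define the \emph{state} and the
rescaled feature vector by
\[
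z_t=\eta^{-1/2}\circ(x_t-u),\qquad a_t=\eta^{1/2}\circ\theta_t .
\]
Then $r_t=-a_t\cdot z_t$ and $\norm{a_t}\le1$, so \eqref{eq:gd} becomes
\begin{equation}\label{eq:energy}
z_{t+1}=(I-a_ta_t^{\top})z_t,\qquad\text{and}\qquad
r_t^2\le\norm{z_t}^2-\norm{z_{t+1}}^2 .
\end{equation}
Thus a stretch of examples that nearly preserves the length of the state costs
almost nothing. We use such stretches to rotate the state through angles that
depend on $\eta$. The examples themselves will not depend on $\eta$.

\subsection{Rotations at almost no loss}

Fix a large integer $M$. We build sequences of examples in three stages.

\begin{itemize}
\item To \emph{present} a vector $\theta$, round its entries toward zero to
multiples of $M^{-2}$, and use the result as the feature vector on
$\lceil16\ln M\rceil$ consecutive rounds.
\item For unit vectors $v,v'$ with $v\cdot v'\ge0$, to \emph{slide} from $v$ to
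$v'$ is to present $v+\frac jM(v'-v)$ for $j=1,\dots,M$.
\item For distinct $i,j\ge1$ and $|\alpha|\le\pi/2$, the \emph{gate}
$G(i,j,\alpha)$ consists of the three slides
\[
e_0\ \longrightarrow\ e_i\ \longrightarrow\
(\cos\alpha)e_i+(\sin\alpha)e_j\ \longrightarrow\ e_0 .
\]
\end{itemize}

For any positive vector $\eta$, the \emph{ideal rotation} of this gate turns the
$(i,j)$-plane from $e_i$ toward $e_j$ through the angle
\begin{equation}\label{eq:angle}
\alpha'=\arctan\bigl(\sqrt{\eta_j/\eta_i}\,\tan\alpha\bigr),
\end{equation}
and fixes the other coordinates. When $\alpha=\pm\pi/2$ we set $\alpha'=\alpha$.
A \emph{program} is a sequence of gates, and its ideal rotation is the
composition of theirs. A program with $S$ gates has $O(SM\log M)$ examples, each
with at most three non-zero features.

\begin{lemma}\label{lem:gate}
Let $\eta\in H$. Consider a program with $S$ gates and ideal rotation $U$, and
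let $A$ be the linear map that it applies to the state through
\eqref{eq:energy}. Then $\norm{A}\le1$, and
\[
\norm{Az-Uz}=O(S/M)\,\norm{z}\qquad\text{for all }z\perp e_0,
\]
with an absolute implied constant.
\end{lemma}

\begin{proof}
Every step in \eqref{eq:energy} has operator norm at most $1$. Hence
$\norm A\le1$, and approximation errors at most add under composition.

Each presented vector $\theta$ has norm at least $1/\sqrt2$. After rounding and
rescaling it becomes a vector $\tilde a$ with $\norm{\tilde a}^2\ge1/8$. The
repetitions fix $\tilde a^\perp$ and multiply $\tilde a$ by a factor in
$[0,M^{-2}]$. So presenting $\theta$ acts, up to $O(M^{-2})$ in operator norm,
as the orthogonal projection onto $(\eta^{1/2}\circ\theta)^\perp$.

Now consider a slide from $v$ to $v'$. Let $p$ and $p'$ be the unit vectors
along $\eta^{1/2}\circ v$ and $\eta^{1/2}\circ v'$. Let $Q$ be the rotation of
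their plane that takes $p$ to $p'$, extended by the identity on the orthogonal
complement ($Q=I$ if $p=p'$). The rescaled features move along a line segment,
in steps of length $O(1/M)$, at distance at least $1/2$ from the origin. Their
direction therefore turns monotonically from $p$ to $p'$, through angles
$\psi_1,\dots,\psi_M=O(1/M)$.

Take $z\perp p$ and apply the $M$ exact projections. The component of $z$
orthogonal to the plane is unchanged. The $j$th projection turns the component
in the plane through $\psi_j$ and multiplies its length by $\cos\psi_j$. Since
\[
\prod_j\cos\psi_j\ge1-\tfrac12\sum_j\psi_j^2=1-O(1/M),
\]
the result is within $O(1/M)\norm z$ of $Qz$. Passing from exact projections to
presentations adds $M\cdot O(M^{-2})\norm z$. Note that $Qz\perp p'$, so the
estimate can be applied again to the next slide.

Finally consider a gate. Its middle slide has directions $p=e_i$ and $p'$, both
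orthogonal to $e_0$, and its rotation $Q_2$ is the ideal rotation
\eqref{eq:angle}. The rotations of the other two slides are quarter turns:
\[
Q_1:\ e_0\mapsto p,\ \ p\mapsto-e_0,\qquad\qquad
Q_3:\ p'\mapsto e_0,\ \ e_0\mapsto-p'.
\]
Thus $Q_3Q_2Q_1p=p'=Q_2p$. If $z$ is orthogonal to $e_0$ and $p$, then $Q_1$
fixes $z$, and $Q_3$ fixes $Q_2z$ because $Q_2z$ is orthogonal to $e_0$ and
$p'$. Hence $Q_3Q_2Q_1=Q_2$ on $e_0^\perp$. Ideal rotations preserve
$e_0^\perp$, so summing the errors of the $S$ gates completes the proof.
\end{proof}

\subsection{From rotations to formulas}

We use coordinates $1,2,3$ as a work space and store data in the rates of
coordinates $4,\dots,n-1$. Fix an integer $b\ge1$. A \emph{key} is a vector
$s=(s_4,\dots,s_{n-1})$ of $b$-bit integers, which we also view as a string of
$(n-4)b$ bits. Let $\phi_i=\arctan\sqrt{\eta_i/\eta_1}$, the angle through which
$G(1,i,\pi/4)$ turns. A positive vector $\eta$ \emph{encodes} $s$ if
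\begin{equation}\label{eq:encode}
\eta_1=\eta_2=\eta_3\qquad\text{and}\qquad
64\,\phi_i\equiv 2\pi s_i/2^b \pmod{2\pi}\quad\text{for all }i\ge4 .
\end{equation}
If $\eta_1=1$ and $\eta_i$ ranges over $[\frac12,1]$, then $\phi_i$ covers an
interval of length $\frac\pi4-\arctan\frac1{\sqrt2}>\frac{2\pi}{64}$. So every
key is encoded by some $\eta\in H$ with $\eta_1=1$.

Write $Z(\alpha)$ for the rotation of the $(1,2)$-plane through $\alpha$. The
next lemma combines Barrington's commutator technique~\cite{barrington89,asv06}
with the bit-by-bit reading of a phase used by Griffiths and Niu~\cite{gn96}.

\begin{lemma}\label{lem:formula}
Let $h$ be a formula of depth $d$ in the bits of the key, and let
$\alpha\in\{\pi/2,\pi\}$. There is a program with $O(4^d6^b)$ gates whose ideal
rotation is $Z(\alpha h(s))$ for every key $s$ and every $\eta$ that encodes
$s$. It can be written down in time nearly linear in this bound.
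\end{lemma}

\begin{proof}
Because $\eta_1=\eta_2=\eta_3$, gates inside the work space turn through their
nominal angles. By Euler angles, any fixed rotation of the work space takes at
most six gates. The sequence $G(2,i,\frac\pi2)$, $G(1,i,\frac\pi4)$,
$G(2,i,-\frac\pi2)$ has ideal rotation $Z(\phi_i)$.

Say that a program \emph{computes} a Boolean function $g$ of the key if its
ideal rotation is $Z(\pi g(s))$ whenever $\eta$ encodes $s$. Let $X$ and $Y$ be
the half turns of the work space about $e_1$ and about $e_1+e_2$. Both are
conjugate to $Z(\pi)$ by fixed rotations. So a program that computes $g$ yields
programs for $X^g$ and $Y^g$, with twelve more gates. We have $X^2=Y^2=I$,
$YX=Z(\pi/2)$ and $XZ(\beta)X=Z(-\beta)$. Hence, for $g,g'\in\{0,1\}$,
\begin{align}
Z(\pi)Z(\pi g)&=Z(\pi(1-g)),\label{eq:not}\\
(Y^{g}X^{g'})^2&=Z(\pi gg'),\label{eq:and}\\
Z(\beta/2)\,X^g\,Z(-\beta/2)\,X^g&=Z(\beta g).\label{eq:ctrl}
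\end{align}

We first compute the bits of $s_i=\sum_{j<b}s_{i,j}2^j$, starting from the least
significant. By \eqref{eq:encode},
\[
Z(\phi_i)^{64\cdot2^{b-1-j}}=Z(\pi s_i/2^j)
=Z(\pi s_{i,j})\prod_{l<j}Z(\pi2^{l-j}s_{i,l}).
\]
Given programs for the lower bits, we cancel each factor of the product using
\eqref{eq:ctrl} with $\beta=-\pi2^{l-j}$. What remains computes $s_{i,j}$. The
number of gates satisfies $S_j\le C2^b+2\sum_{l<j}S_l$ for an absolute constant
$C$, so $S_j\le C2^b3^j=O(6^b)$.

Equations \eqref{eq:not} and \eqref{eq:and} implement NOT and AND, and each
level of the formula takes the gate count from $S$ to at most $4S+O(1)$. This
computes $h$. One more use of \eqref{eq:ctrl} gives the angle $\pi/2$.
\end{proof}

\section{Lower Bounds for Online Tuning}

\subsection{Hardness assumptions}

We use weak pseudorandom functions of logarithmic depth. Consider a
polynomial-time constructible family of formulas $\Phi_\kappa(s,w)$ of depth
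$O(\log\kappa)$, together with a distribution on keys $s\in\{0,1\}^\kappa$. A
randomized \emph{test} receives pairs $(w,\sigma)$ in which the strings $w$ are
independent and uniform. Either $\sigma=\Phi_\kappa(s,w)$ throughout, for one
random key $s$, or every $\sigma$ is a fresh fair coin. The test \emph{breaks}
the family if, for infinitely many $\kappa$, it identifies each case with
probability at least $2/3$.

\begin{description}
\item[Assumption A.] Some such family is not broken by any polynomial-time test.
\item[Assumption B.] For some $\gamma\in(0,1]$, some such family is not broken
by any test running in time $2^{\gamma\kappa}$.
\end{description}

Assumption A is standard. It follows from the decisional Diffie--Hellman
assumption or the hardness of factoring Blum integers~\cite{nr04}, and from the
hardness of learning with errors~\cite{bpr12}. Assumption B is stronger; see
\cite{bipsw18} for low-depth candidates conjectured to be exponentially secure.

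\subsection{Grid search is optimal}

Fix rational constants $0\le\lambda<1$ and $0<\eps<(1-\lambda)/2$. On streams
with $L^*\le T^\lambda$, Theorem~\ref{thm:grid} shows that untuned gradient
descent loses $O(\sqrt n\,T^{(1+\lambda)/2})$. We say that a learner
\emph{gains $T^\eps$} if, for all large $T$, its expected loss on every such
stream is at most
\[
T^{(1+\lambda)/2-\eps}.
\]
For fixed $n$, Algorithm~\ref{alg:grid} with $K=\lceil T^{2\eps}\rceil$ gains
$T^\eps$, using $O(T^{1+2\eps n})$ operations in total.

\begin{theorem}\label{thm:online}
The following hold even for streams with at most three non-zero features per
example, whose entries have $O(\log T)$ bits.
\begin{enumerate}
\item[(i)] Under Assumption A, for every $\delta>0$, no polynomial-time learner
gains $T^\eps$ in dimension $n=\lceil T^\delta\rceil$.
\item[(ii)] Under Assumption B, there is a constant $c>0$, depending only on
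$\gamma$, such that in every fixed dimension $n$, no learner with total running
time $O(T^{c\eps n})$ gains $T^\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
We turn a learner into a test. Let $\kappa=qb$. We use only the first $q+4$
coordinates, so that keys have $\kappa$ bits. For each $w$,
Lemma~\ref{lem:formula} gives a program with ideal rotation
$Z(\pi\Phi_\kappa(s,w))$. Writing it down requires $w$ but not $s$. Let
$S=6^b\poly(\kappa)$ be an upper bound on both $q+4$ and the number of gates.
The parameters will be chosen so that
\begin{equation}\label{eq:small}
S\le T^{\eps/4}.
\end{equation}
Set
\[
M=\lceil T^{(1-\lambda)/2}\rceil,\qquad
B=\lfloor T^{(1+\lambda)/2-\eps/2}\rfloor .
\]
Then $S/M\to0$ and $B\to\infty$ as $T\to\infty$.

\paragraph{The stream.}
The test draws $B$ pairs. For each pair $(w,\sigma)$ it sets $y=(-1)^\sigma$ and
produces the following block of examples.
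\begin{enumerate}
\item The examples $(e_1,\,j/M)$ for $j=1,\dots,M$.
\item The program for $w$, with all labels $0$.
\item The \emph{challenge} $(e_1,\,y)$.
\item The examples $(e_1,\,y(1-j/M))$ for $j=1,\dots,M$.
\item A presentation of each of $e_0,\dots,e_{q+3}$, with all labels $0$.
\end{enumerate}
The total length is $O(BSM\log M)=O(T^{1-\eps/4}\log T)$. We pad the stream to
length $T$ with examples $(0,0)$. The test runs the learner on this stream, and
answers ``keyed'' if the learner's loss on the challenges is at most $B/4$.

\paragraph{Random labels.}
If every $\sigma$ is a fresh coin, each challenge label is independent of all
that the learner has seen. Conditionally on the past, the learner loses at least
$1$ on that challenge with probability at least $1/2$. By the Azuma--Hoeffding
inequality, the test answers ``keyed'' with probability $e^{-\Omega(B)}$.

\paragraph{Keyed labels.}
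Suppose $\sigma=\Phi_\kappa(s,w)$ throughout. Let $\eta\in H$ encode $s$ with
$\eta_1=1$, and follow the state $z=\eta^{-1/2}\circ x$. We claim that a block
that starts with $\norm z\le1/M$ has loss $O(S/M)$ and ends with
$\norm z\le1/M$.

Since $\eta_1=1$, an example with feature vector $e_1$ sets coordinate $1$ equal
to its label and changes nothing else. Step 1 therefore costs $O(1/M)$ and ends
within $1/M$ of $e_1$. By Lemma~\ref{lem:gate}, step 2 ends within $O(S/M)$ of
$Z(\pi\sigma)e_1=ye_1$. By \eqref{eq:energy}, it costs $O(S/M)$. The challenge
then costs $O(S^2/M^2)$. Step 4 costs $1/M$ and leaves $\norm z=O(S/M)$. Step 5
costs $O(S^2/M^2)$ by \eqref{eq:energy}, and multiplies $\norm z$ by at most
$M^{-2}$. Throughout, $\norm x\le\norm z\le2$, so the projection is inactive.
This proves the claim.

It follows that $L^*=O(BS/M)=O(T^{\lambda-\eps/4})$, which is at most
$T^\lambda$ for large $T$. A learner that gains $T^\eps$ thus has expected loss
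$o(B)$. By Markov's inequality, the test answers ``keyed'' with probability
$1-o(1)$.

\paragraph{Parameters.}
For (i), take $b=1$, $q=\kappa$ and $T=\kappa^k$. If the constant $k$ is large
enough, then \eqref{eq:small} holds and $q+4\le T^\delta$. The test runs in time
$\poly(\kappa)$, contradicting Assumption A.

For (ii), let $c=\gamma/100$. If $c\eps n<1$, the learner has no time to make
$T$ predictions. So assume $c\eps n\ge1$, which implies $n\ge8$. Take $q=n-4$
and $T=\lceil2^{12b/\eps}\rceil$, and let $b\to\infty$. Then
$6^b\le T^{0.22\eps}$ and $\kappa=O(\log T)$, so \eqref{eq:small} holds. Building
the stream takes time $O(T^2)$. The whole test takes time
\[
O(T^{2c\eps n})=O(2^{24cnb})=O(2^{48c\kappa})=o(2^{\gamma\kappa}),
\]
contradicting Assumption B.
\end{proof}

In particular, there is no efficient no-regret algorithm for this benchmark in
the usual sense, even if a large multiplicative factor is allowed.

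\begin{corollary}
Under Assumption A, for every $\beta>0$, no polynomial-time learner has expected
loss at most $\poly(n)\cdot(L^*+T^{1-\beta})$ on all streams.
\end{corollary}

\begin{proof}
We may assume that $\beta<1$ is rational. Take $\lambda=1-\beta$ and
$\eps=\beta/4$. For $n=\lceil T^\delta\rceil$ with $\delta$ small, such a learner
would lose at most $T^{1-3\beta/4}=T^{(1+\lambda)/2-\eps}$ whenever
$L^*\le T^\lambda$ and $T$ is large.
\end{proof}

Theorem~\ref{thm:online} only requires that the benchmark contain one good run.
It therefore also applies to any larger benchmark, such as a wider range of
rates, per-coordinate schedules, or gradient descent with tunable momentum. By
continuity it applies to the adaptive rates
$\alpha_i/(\nu+\sum_{\tau\le t}g_{\tau,i}^2)^{1/2}$, where
$g_\tau=-r_\tau\theta_\tau$ and the $\alpha_i$ and $\nu$ are tunable, because
constant rates are their limit as $\nu\to\infty$ with $\alpha_i=\eta_i\sqrt\nu$.

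\section{Additional Lower Bounds: Tuning in Hindsight}

In the previous section no fixed weight vector fits the data. Now suppose that
the whole stream is given in advance and is \emph{noiseless}, meaning that
$y_t=\theta_t\cdot u$ for some $u\in F$. Then $L(\eta)$ is exactly the regret of
gradient descent, the quantity bounded in~\cite{sm10}. By \eqref{eq:grid}, the
untuned rates come within a factor $O(T)$ of the least possible regret, and a
grid of $T^{O(\eps n)}$ points comes within a factor $T^{1-\eps}$. Both
statements are tight. The Exponential Time Hypothesis~\cite{ip01} states that,
for some $\gamma>0$, 3-SAT on $\kappa$ variables cannot be decided in time
$O(2^{\gamma\kappa})$.

\begin{theorem}\label{thm:offline}
Fix $\eps\in(0,1)$, and consider noiseless streams with at most three non-zero
features per example.
\begin{enumerate}
\item[(i)] It is NP-hard to approximate $L^*$ within a factor $T^{1-\eps}$.
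\item[(ii)] Under the Exponential Time Hypothesis, there is a constant $c>0$,
independent of $\eps$ and $n$, such that in every fixed dimension $n\ge8$ this
approximation cannot be computed in time $O(T^{c\eps n})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Phi$ be a 3-CNF formula on $\kappa\le(n-4)b$ variables, viewed as a
formula of depth $O(\log\kappa)$ in the bits of the key. All labels will be
$y_t=\theta_t\cdot e_1$. The state $z=\eta^{-1/2}\circ(x-e_1)$ starts at
$-\eta_1^{-1/2}e_1$, whose norm lies in $[1,\sqrt2]$. By \eqref{eq:energy} the
iterates satisfy $\norm x\le1+\sqrt2$, so the projection is inactive.

The stream is a sequence of \emph{checks}. A check of coordinate $i$ is a
program followed by one example with feature vector $e_i$.
\begin{enumerate}
\item For $i=2,\dots,n-1$ in turn, apply $G(1,i,\pi/4)$ a total of $m_i$ times
and check coordinate $i$. Here $m_2=m_3=4$, and $m_i=32\cdot2^b$ for $i\ge4$.
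\item Apply the program of Lemma~\ref{lem:formula} for
$Z(\frac\pi2(1-\Phi(s)))$, and check coordinate $2$.
\end{enumerate}
Let $S$ be the total number of gates, so that $n\le S\le6^b\poly(n,\kappa)$, and
set $M=S^{\lceil7/\eps\rceil}$. Let $\hat z$ be the \emph{ideal state}, obtained
from the initial state by applying only the ideal rotations.

\paragraph{Satisfiable formulas.}
Let $\eta\in H$ encode a satisfying assignment. Each $m_i\phi_i$ is a multiple
of $\pi$, and the last program has ideal rotation $I$. So $\hat z$ is a multiple
of $e_1$ at the end of every program, and the example that follows would leave
it unchanged. By Lemma~\ref{lem:gate}, the final state is within $O(S/M)$ of
$\hat z$. Then \eqref{eq:energy} gives $L^*=O(S/M)$.

\paragraph{Unsatisfiable formulas.}
Let $\zeta=c_0/S^2$ for a small absolute constant $c_0$. We may assume that $S$
is large, so that $1/M\le\zeta$. Suppose some $\eta\in H$ has
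$L(\eta)\le\zeta^2$. The last example of each check then moves the state by at
most $\zeta$. By Lemma~\ref{lem:gate}, at the end of every program
\[
\norm{z-\hat z}=O(S/M+n\zeta)=O(S\zeta).
\]
When coordinate $i$ is checked, that coordinate of the state has magnitude at
most $\sqrt2\zeta$. Hence
\begin{equation}\label{eq:check}
|\hat z\cdot e_i|=O(S\zeta)\qquad\text{whenever coordinate $i$ is checked.}
\end{equation}

During step 1, coordinate $i\ge2$ of $\hat z$ is zero before its own check and
constant after it. Coordinate $0$ is always zero. Since $\norm{\hat z}\ge1$ and
$n(S\zeta)^2\le c_0^2$, it follows that $|\hat z\cdot e_1|\ge\frac12$ before and
after each of these checks. The program for coordinate $i$ sets
$\hat z\cdot e_i$ to $\sin(m_i\phi_i)$ times the previous value of
$\hat z\cdot e_1$. So \eqref{eq:check} shows that $\phi_i$ is within $O(S\zeta)$
of a multiple of $\pi/m_i$.

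For $\eta\in H$ every $\phi_i$ lies in $[0.61,0.96]$, so for $i=2,3$ this
multiple is $\pi/4$. Consequently there is a positive vector $\bar\eta$, within
$O(S\zeta)$ of $\eta$ in each coordinate, that encodes some key $s$. The
derivative of the angle \eqref{eq:angle} with respect to $\ln(\eta_j/\eta_i)$ is
at most $\frac14$ in magnitude. The ideal rotations of step 2 under $\eta$ and
under $\bar\eta$ therefore differ by $O(S^2\zeta)=O(c_0)$. Since $\Phi(s)=0$,
the latter is $Z(\pi/2)$. Thus $|\hat z\cdot e_2|\ge\frac12-O(c_0)$ at the final
check, contradicting \eqref{eq:check} when $c_0$ is small. We conclude that
$L^*>c_0^2/S^4$.

\paragraph{The gap.}
The two cases differ by a factor $\Omega(M/S^5)$. We have
$M\le T=O(SM\log M)$, so this factor is $\Omega(T/(S^6\log M))$. It exceeds
$T^{1-\eps}$ for large $S$, because $T^\eps\ge S^7$.

For (i), take $b=1$ and $n=\kappa+4$, so that the reduction runs in polynomial
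time. For (ii), take $b=\lceil\kappa/(n-4)\rceil$ and $c=\gamma/200$. We may
assume $c\eps n\ge1$, since deciding whether $L^*=0$ already requires reading
the stream. For large $S$ we have $T\le S^{10/\eps}$. Building the stream and
approximating $L^*$ would then take time
\[
O(T^{2c\eps n})=O(S^{20cn})\le2^{104c\kappa}\poly(\kappa)=o(2^{\gamma\kappa}).
\qedhere
\]
\end{proof}

Since $L(\eta)$ can be evaluated by simulation, it is also NP-hard to
\emph{find} rates whose regret is within a factor $T^{1-\eps}$ of the best.

\section{Related Work}

Per-coordinate rates with regret guarantees were introduced
in~\cite{sm10,ms10,dhs11}. These algorithms, and successors such as
MetaGrad~\cite{metagrad21}, compete with the best value of a regret bound. Our
results show that this benchmark cannot in general be replaced by the loss of
the best run. Delta-bar-delta~\cite{jacobs88}, its incremental
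version~\cite{sutton92} and hypergradient descent~\cite{baydin18} adjust the
rates using the observed loss. They run in polynomial time, so
Theorem~\ref{thm:online} applies to them.

Positive results are known for other benchmarks. For a fixed matrix, the
diagonal scaling with the best condition number can be
computed or approximated efficiently~\cite{qu22,jlmsst23}. For a fixed smooth and
strongly convex objective, Kunstner et al.~\cite{kunstner23} and Gao et
al.~\cite{gao25} compete with the convergence guarantee of the best
preconditioner. Gupta and Roughgarden~\cite{gr17} bound the sample complexity of
learning a single step size. Chen and Hazan~\cite{ch23} obtain regret bounds
against classes of optimizers through a reduction to online control, under
stability assumptions.

The closest negative result is due to Chatziafratis et al.~\cite{crw19}, who
show that online gradient descent for soft-margin SVMs can simulate
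polynomial-space computation. Their construction relies on the non-linearity of
the hinge loss, and concerns the behavior of a run with known parameters. In our
setting the dynamics are affine and non-expansive, each run is easy to simulate,
and the input to the computation is the rate vector. Minasyan et
al.~\cite{mgsh21} prove NP-hardness of competing with state-feedback controllers
in time-varying linear systems. Assos et al.~\cite{abh26} give a computational
lower bound for tracking a small set of recurring comparators under exp-concave
losses.

Several of our ingredients come from elsewhere. Deriving hardness for arbitrary
predictors from cryptography follows Kearns and Valiant~\cite{kv94}. That slowly
turning projections drag a vector along with them is a form of the quantum Zeno
effect~\cite{av80}, and using closed loops as gates is the idea behind holonomic
computation~\cite{zr99}. Evaluating formulas by products in a non-commutative
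group is due to Barrington~\cite{barrington89}, with a version for a single
quantum bit in~\cite{asv06}. What is new here, to our knowledge, is that a
diagonal preconditioner supplies the hidden angles for such a computation, and
that this determines the complexity of tuning it.

\end{document}
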